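# Edit-Robust Undetectable Watermarks for LLMs from Planted Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study watermarks for large language models (LLMs) that are undetectable without the key and survive a constant rate of adversarial insertions, deletions and substitutions. At constant entropy per token, such watermarks have been known only under the recently introduced permuted codes conjecture. We construct them from the conjecture of Feldman, Perkins and Vempala on noisy planted constraint satisfaction problems of constant arity. The construction is a general transformation of marginally distortion-free watermarks with short seeds. Over every fixed alphabet, it gives pseudorandom codes that tolerate every edit rate below the information-theoretic threshold. For an arbitrary language model, it gives a red-green list watermark that tolerates edit rate $\Omega(\theta^2/\log(2/\theta))$ at entropy $\theta$ per token, where the previous rate was $\tilde\Omega(\theta^4)$. Both guarantees hold against an unbounded editor who knows the key. The same detection method shows unconditionally that the general permuted codes conjecture is false, even for binary codes with linear dual distance.

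## 1 Introduction

A watermark changes how a language model samples its tokens, so that the holder of a key can recognize the output. Cai et al. (2024) ask what this costs. They find the smallest Kullback–Leibler (KL) divergence at which the red-green list scheme of Kirchenbauer et al. (2023) reaches a given increase in green probability, and they show that some divergence is unavoidable. They also point out a weakness of *marginally distortion-free* schemes: matching the model on average over keys says little about a service that runs with one key.

*Undetectability* (Christ, Gunn and Zamir, 2024) answers this objection when the key is secret. It requires that no efficient user can tell the watermarked model from the original, even after polynomially many queries under a single key. The KL divergence is still there, but no efficient measure of quality can register it.

The difficulty is to combine undetectability with robustness. Christ and Gunn (2024) identified the object needed for this, a *pseudorandom code*. Text calls for a code that withstands insertions and deletions and needs only constant entropy per token. The table summarizes what is known, with $T$ the length and $\theta$ the entropy per token in the sense of each paper.

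| Work | Assumption | Alphabet | Adversarial edit rate |
|---|---|---|---|
| Christ and Gunn (2024) | subexponential LPN | binary | substitutions only |
| Golowich and Moitra (2024) | local weak PRFs | polynomial size | constant |
| Huang et al. (2026) | any substitution-robust pseudorandom code | binary | $T^{-c}$, for any $c>0$ |
| Christ et al. (2025) | permuted codes | binary | some constant; $\tilde\Omega(\theta^7)$ for LLMs |
| Mazor et al. (2026) | permuted codes | any vocabulary | $\tilde\Omega(\theta^4)$ for LLMs |
| This paper | planted CSP | any fixed alphabet; any vocabulary for LLMs | optimal; $\tilde\Omega(\theta^2)$ for LLMs |

Both earlier results with constant entropy and constant edit rate assume that secret permutations hide a long algebraic code. This raises two questions. *Can such watermarks rest on an established average-case hardness conjecture? And how many edits can they survive?*

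In Section 2, we build a code from a noisy planted constraint satisfaction problem (CSP). We use it to turn marginally distortion-free watermarks into undetectable ones (Theorem 2.6). The main tool is an efficiently computable closure operator that completes low-degree curves and enlarges any set by only a controlled factor (Lemma 2.2). In Section 3, we obtain the optimal edit rate for pseudorandom codes (Theorem 3.1) and a red-green list watermark for arbitrary models (Theorem 3.2). In Section 4, we use the same operator to refute the general permuted codes conjecture (Theorem 4.1). Its Reed–Solomon special cases, which suffice for the earlier watermarks, remain open. Related literature and all proofs are in the appendices.

### 1.1 Model Setup

A language model (LM) $\boldsymbol p$ maps a prompt and previous tokens $y_1,\dots,y_{t-1}$ to a distribution $\boldsymbol p_t$ on a vocabulary $\mathcal V$. Responses are padded to length $T$, which is also the security parameter. We assume that $|\mathcal V|\le T$ and that the LM is computed by circuits of size $\mathrm{poly}(T)$. We treat sampling from an explicit distribution as exact. *Negligible* means $T^{-\omega(1)}$, and $\log$ has base 2.

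A watermark consists of a random key $\mathcal K$, a stateless generator and a detector, all running in polynomial time. The detector sees only the key and a text $y'$ of length at most $2T$. It knows neither the LM nor the prompt. Write $\mathrm{ed}$ for edit distance, with unit cost for each insertion, deletion and substitution.

- The watermark is **undetectable** if polynomial-size circuits making adaptive queries have negligible advantage in distinguishing the generator, under one random key, from $\boldsymbol p$.
- It is **sound** if $\max_{y'}\mathbb P_{\mathcal K}(\text{the detector accepts }y')$ is negligible. This bounds the type I error for every text written independently of the key.
- Given a key and a response $y$, an interval $I\subseteq[T]$ is **$\varepsilon$-protected** if the detector accepts *every* $y'$ of length at most $2T$ that has a substring $z$ with $\mathrm{ed}(y_I,z)\le\varepsilon|I|$.

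The last definition covers cropping, pasting into other text, and editors who know the key and have unlimited time. We call $I$ **long** if $|I|\ge\log^3T$. Probabilities in robustness statements are over the key and the generation, for an arbitrary fixed prompt.

## 2 From Marginal Distortion-Freeness to Undetectability

A marginally distortion-free watermark reproduces the LM exactly if every block of text gets a fresh uniform seed. If the seeds have $O(\log T)$ bits, a detector can list all seeds compatible with an edited text. So we need pseudorandom seeds whose presence the key holder can recognize inside a very large list.

### 2.1 Hardness Assumption

Let $Q$ be a distribution on $\{0,1\}^w$, let $\eta\in(0,1)$ and let $\sigma\in\{0,1\}^n$. A *clause* is a uniform tuple $(v_1,\dots,v_w)$ of distinct elements of $[n]$, together with $w$ bits. Under the null distribution these bits are uniform. Under the planted distribution they are $(\sigma_{v_j}\oplus x_j)_{j\le w}$, where $x$ is drawn from $Q$ with probability $1-\eta$ and is uniform otherwise. We call $Q$ *$k$-wise uniform* if any $k$ of its coordinates are jointly uniform.

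**Assumption 2.1** (Feldman, Perkins and Vempala, 2018, Conjecture 1.5). *Fix $w$, a $k$-wise uniform $Q$, $\eta\in(0,1)$ and $c>0$. For all sufficiently large $n$, no randomized circuit of size $n^c$ reading at most $n^{k/2}$ independent clauses answers correctly with probability at least $2/3$ both under the null distribution and under the planted distribution for every $\sigma$.*

The original conjecture asserts that polynomial-time algorithms need $\tilde\Omega(n^{(k+1)/2})$ clauses. We state it for circuits and for all large $n$, as is customary in cryptography. It concerns only predicates of constant size and constant advantage. It is supported by statistical query lower bounds in the same paper, and by sum-of-squares lower bounds for the related refutation problem (Kothari et al., 2017). We use it only for undetectability.

### 2.2 A Closure Operator

Let $\mathbb F$ be a field with $M$ elements, and let $s\ge1$ and $1\le A\le M$ be integers. The multiplicity $\mathrm{mult}(P,z)$ of a polynomial $P$ at $z\in\mathbb F^s$ is the lowest degree of a monomial in $P(z+Y)$, and is infinite for $P=0$. For $S\subseteq\mathbb F^s$, define

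$$\mathcal I(S)=\{P\in\mathbb F[Y_1,\dots,Y_s]:\ \deg P<As,\ \ \mathrm{mult}(P,z)\ge2s\ \text{ for all } z\in S\},$$

$$\mathrm{cl}(S)=\{z\in\mathbb F^s:\ \mathrm{mult}(P,z)\ge s\ \text{ for all } P\in\mathcal I(S)\}.$$

**Lemma 2.2.** *For every $S\subseteq\mathbb F^s$, the following hold.*

*(a) $\mathrm{cl}(S)$ can be computed in time $M^{O(s)}$.*

*(b) $|\mathrm{cl}(S)|\le(1+s\ln M)(3M/A)^s\,|S|$.*

*(c) Let $f=(f_1,\dots,f_s)$ be univariate polynomials of degree at most $k$, where $k\ge1$. If $f(i)\in S$ for at least $Ak$ points $i\in\mathbb F$, then $f(i)\in\mathrm{cl}(S)$ for every $i\in\mathbb F$.*

*(d) Part (c) also holds on any smooth projective absolutely irreducible curve over $\mathbb F$ with a rational point $O$. Here the $f_j$ lie in the Riemann–Roch space $L(kO)$, and $i$ ranges over the rational points other than $O$.*

Part (b) assumes nothing about $S$. This matters because lists produced by edits are far from generic.

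### 2.3 Seed Generation and Detection Algorithms

Fix $\gamma\in(0,1/2]$, an integer $m$ and a seed length $B$. Set

$$M=2^m,\quad k=\lceil M^{\gamma/32}\rceil,\quad A=\lceil M^{1-\gamma/8}\rceil,\quad s=\lfloor(1-\gamma/4)B/m\rfloor,\quad b=B-ms.$$

We call the parameters *admissible* if

$$M^{\gamma/16}\ge12,\qquad k\ge32/\gamma,\qquad Ak^2<\gamma M,\qquad B\ge128m/\gamma. \tag{1}$$

The first three conditions hold for all large $m$. Fix an ordering of $\mathbb F=\mathbb F_M$ and a basis over $\mathbb F_2$. Identify a seed in $\{0,1\}^B$ with a pair in $\{0,1\}^b\times\mathbb F^s$. A *table key* consists of independent uniformly random functions $\Phi_i:\{0,1\}^b\to\mathbb F^s$, one for each $i\in\mathbb F$.

> **Algorithm 1: Generating a codeword of $M$ seeds**
>
> 1. Independently for each layer $j\in[s]$, declare the layer *noisy* with probability $\gamma/16$.
> 2. For a noisy layer, draw $(c_{i,j})_{i\in\mathbb F}$ uniformly. For any other layer, draw a uniform polynomial $f_j$ of degree at most $k$ and set $c_{i,j}=f_j(i)$.
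> 3. For each $i\in\mathbb F$, draw $a_i\in\{0,1\}^b$ uniformly and output $u_i=(a_i,\ \Phi_i(a_i)+c_i)$, where $c_i=(c_{i,1},\dots,c_{i,s})$.

A codeword is *clean* if at most $\gamma s/8$ of its layers are noisy. Let $E\subseteq\mathbb F^s$ be the set of vectors with at most $\gamma s/8$ nonzero coordinates.

> **Algorithm 2: Testing a list $\Lambda\subseteq\{0,1\}^B$**
>
> 1. For each $i$, set $S_i^0=\{z-\Phi_i(a)+e:\ (a,z)\in\Lambda,\ e\in E\}$.
> 2. For $j=1,\dots,k$ and each $i$, set $S_i^j=S_i^0\cap\mathrm{cl}\big(\bigcup_{i'<i}S_{i'}^{j-1}\big)$.
> 3. Accept if some $S_i^k$ is nonempty.

Each round keeps only the candidates that earlier coordinates predict. False candidates die out geometrically, while points of a planted curve persist. Exhaustive search for the curve would take time $2^{\Theta(kB)}$. Algorithm 2 takes time $2^{O(B)}$ for every $k$, so security can grow with $k$ while detection stays polynomial.

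### 2.4 Algorithm Analysis

**Proposition 2.3.** *For admissible parameters, both algorithms run in time $2^{O(B)}$, with an absolute constant in the exponent. Moreover:*

*(a) If a codeword is clean and $u_i\in\Lambda$ for at least $\gamma M$ indices $i$, then Algorithm 2 accepts $\Lambda$.*

*(b) A fixed list with $|\Lambda|\le2^{(1-\gamma)B}$ is accepted with probability at most $2^{-\gamma kB/32}$ over the table key.*

**Proposition 2.4.** *Fix $\gamma$ and an $m$ satisfying the first three conditions of (1), and let $\log T\le B=O(\log T)$. Put $Z=\lfloor T^{\gamma k/(32m)}\rfloor$. Under Assumption 2.1, for all large $T$, no circuit of size $Z$ distinguishes $Z$ codewords under one random table key from uniform strings with advantage $1/Z$ or more.*

The exponent $\gamma k/(32m)$ tends to infinity with $m$. We now apply these two propositions to text.

**Definition 2.5.** A *block scheme* has a block length $\ell$ and a seed length $B$, with $\ell\le C\log T$ and $\log T\le B\le C\log T$ for a constant $C$. It consists of two polynomial-time procedures.

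1. A sampler takes the LM, a context and a seed, and outputs $\ell$ tokens. It is marginally distortion-free: for a uniform seed, the tokens have the law given by the LM.
2. A list map sends each text $y'$ of length at most $2T$ to a set $\Lambda(y')\subseteq\{0,1\}^B$ of size at most $2^B/T$.

Given a block scheme, divide the $T$ positions into *frames* of $M$ blocks each, truncating the last frame. The key contains one independent table key per frame. For each response, the generator runs Algorithm 1 afresh in every frame and gives the resulting seeds to the sampler. The detector accepts $y'$ if Algorithm 2 accepts $\Lambda(y')$ under at least one of the table keys.

**Theorem 2.6.** *Fix a block scheme and a constant $0<\gamma\le\min(1/2,1/C)$. Under Assumption 2.1, there is a sequence $m=m(T)\to\infty$ for which this watermark runs in polynomial time and has the following properties.*

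*(a) It is undetectable and sound.*

*(b) The seeds used in a single response are independent and exactly uniform.*

*(c) Except with negligible probability, the following holds for all long intervals $I$ and all $y'$ simultaneously. If $\Lambda(y')$ contains the seeds of at least $3\gamma|I|/\ell$ of the blocks inside $I$, then the detector accepts $y'$.*

**Remark.** Every sufficiently slowly growing $m(T)$ works. Assumption 2.1 does not say how slow this must be, so the algorithms receive the integer $m(T)$ as advice. The same applies in Section 3. For fixed $m$ the construction is explicit, and Propositions 2.3 and 2.4 give any desired polynomial level of security without changing the exponent of the running time.

## 3 Trade-off between Entropy and Edit Robustness

### 3.1 The Optimal Edit Rate for Pseudorandom Codes

Consider first the LM that outputs independent uniform symbols from a fixed alphabet $\mathcal V$ with $|\mathcal V|\ge2$. A robust, sound and undetectable watermark for this LM is exactly a secret-key, zero-bit pseudorandom code. With $X_\ell$ uniform on $\mathcal V^\ell$, define

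$$\varepsilon^*_{\mathcal V}=\inf_{\ell\ge1}\ \frac1\ell\ \min_{z\in\mathcal V^*}\ \mathbb E\,\mathrm{ed}(X_\ell,z).$$

This is the edit rate at which a typical string can be turned into one fixed string.

**Theorem 3.1.** *Consider the uniform LM on $\mathcal V$.*

*(a) Under Assumption 2.1, for every $0\le\varepsilon<\varepsilon^*_{\mathcal V}$ there is a sound, undetectable watermark in which all long intervals are $\varepsilon$-protected, except with negligible probability.*

*(b) For every $\varepsilon>\varepsilon^*_{\mathcal V}$ and every sound, undetectable watermark, the interval $[T]$ is $\varepsilon$-protected with probability $o(1)$. This holds even if the detector has unlimited time.*

*(c) For the binary alphabet, $\varepsilon^*_{\mathcal V}\ge0.15$.*

The attack in (b) does not use the key. So the threshold is the same whether or not the detector must be efficient, and whether or not the editor knows the key.

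### 3.2 A Red-Green List Watermark for Arbitrary Models

For a general LM, we measure the randomness at step $t$ by the quadratic entropy $H_t=1-\sum_x\boldsymbol p_t(x)^2$.

Encode tokens as distinct vectors in $\mathbb F_2^{\lceil\log T\rceil}$. The seed of a block is a pair $(g,r)$, where $g\in\mathbb F_2^{\lceil\log T\rceil}$ and $r$ has one bit $r_t$ for each position $t$ of the block. Put $h_g(x)=\langle g,x\rangle$. Token $x$ is *green* at step $t$ if $h_g(x)=r_t$, and *red* otherwise. Let $G_t$ be the green mass under $\boldsymbol p_t$. We sample from

$$\boldsymbol q_t(x)=\begin{cases}(2-G_t)\,\boldsymbol p_t(x),&x\text{ green},\\(1-G_t)\,\boldsymbol p_t(x),&x\text{ red}.\end{cases}\tag{2}$$

This is the soft red-green rule with logit shift $\ln\frac{2-G_t}{1-G_t}$, and it uses one LM call per token. The increase in green probability, which is the detection proxy of Cai et al. (2024), is $\mathrm{DG}_t=G_t(1-G_t)$.

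**Theorem 3.2.** *Fix $\theta\in(0,1)$ and let*

$$\varepsilon=\frac{\theta^2}{256\ln(8192/\theta^2)}.$$

*Under Assumption 2.1, there is a sound watermark with sampling rule (2) that is undetectable for every LM. For every LM and prompt, except with negligible probability, every long interval $I$ with $\sum_{t\in I}H_t\ge\theta|I|$ is $\varepsilon$-protected.*

The theorem makes no independence or stationarity assumption on the LM, and the rate does not depend on the vocabulary size. It also covers the entropy condition of Mazor et al. (2026), under which a $\theta$ fraction of the tokens satisfy $\boldsymbol p_t(y_t)\le1/2$. Each such event has conditional probability at most $2H_t$. By Azuma's inequality, their condition therefore implies $\sum_{t\in I}H_t\ge\theta|I|/3$ on long intervals, except with negligible probability.

## 4 Discussions on the Permuted Codes Conjecture

For a linear code of length $n$, draw once a random permutation of the coordinates and a random permutation of the alphabet at each coordinate. A sample from the *permuted code distribution* is a uniform codeword with these permutations applied, after which each symbol is resampled uniformly with probability $\eta$.

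Christ et al. (2025, Conjecture 3.1) conjecture that polynomially many samples are pseudorandom for every family of linear codes with dual distance $n^{\Omega(1)}$ and every constant $\eta>0$. As evidence, they prove that over a fixed alphabet some number $\Omega(\log n)$ of samples is statistically close to uniform.

**Theorem 4.1.** *There is a family of binary linear codes with dual distance $\Omega(n)$ such that, for every $\eta\le1/20$, a polynomial-time algorithm distinguishes $O(\log n)$ samples of the permuted code distribution from uniform strings with advantage $1-o(1)$.*

The general conjecture is therefore false, and it already fails within a constant factor of the statistical bound on the number of samples. By Proposition 3.4 of Christ et al. (2025), the general permuted puzzles conjecture, as stated in their Conjecture 3.3, is false too.

The attack needs $O(\log n)$ samples in which each coordinate is hidden by the same few secret bits, so that these bits can be enumerated. The Reed–Solomon cases of the conjecture escape it because their alphabet permutations are large. A planted CSP escapes it because a few clauses involve mostly different variables. These remarks explain the limits of this attack and are not proofs of security. By Proposition 2.4, however, an efficient distinguisher for our watermark would refute Assumption 2.1.

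## 5 Conclusion

Under a constant-arity planted CSP conjecture, a marginally distortion-free watermark with short seeds can be made undetectable under a single key. This yields pseudorandom codes with the optimal edit rate, and edit-robust watermarks at any constant entropy.

The results are asymptotic, and the polynomial running time is far too large for deployment. The security we prove is superpolynomial rather than subexponential, and the generator needs the secret key. Whether Assumption 2.1 can be replaced by LPN or LWE remains open.

## References

- Z. Cai, S. Liu, H. Wang, H. Zhong, X. Li (2024). Towards better statistical understanding of watermarking LLMs. arXiv:2403.13027.
- M. Christ, N. Golowich, S. Gunn, A. Moitra, D. Wichs (2025). Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.
- M. Christ, S. Gunn (2024). Pseudorandom error-correcting codes. CRYPTO.
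- M. Christ, S. Gunn, O. Zamir (2024). Undetectable watermarks for language models. COLT.
- D. Coppersmith, M. Sudan (2003). Reconstructing curves in three (and higher) dimensional space from noisy data. STOC.
- S. Dathathri et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634.
- N. Döttling, A. Müller, M. S. Rajasree (2025). Separating pseudorandom codes from local oracles. TCC.
- Z. Dvir, S. Kopparty, S. Saraf, M. Sudan (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.* 42.
- V. Dyseryn, D. Francati, D. Venturi (2026). Public-key pseudorandom codes from distorted McEliece assumptions. ePrint 2026/1184.
- J. Ellenberg, R. Oberlin, T. Tao (2010). The Kakeya set and maximal conjectures for algebraic varieties over finite fields. *Mathematika* 56.
- V. Feldman, W. Perkins, S. Vempala (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47. Also STOC 2015 and arXiv:1311.4821.
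- D. Francati, Y. N. Goonatilake, S. Pawar, D. Venturi, G. Ateniese (2025). The coding limits of robust watermarking for generative models. Preprint.
- A. Garcia, H. Stichtenoth (1995). A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound. *Invent. Math.* 121.
- S. Garg, S. Gunn, M. Wang (2025). Black-box crypto is useless for pseudorandom codes. TCC.
- Ghoshal, Ishai, Jain, Sun (2026). Quasipolynomial cryptanalysis of the McEliece cryptosystem. Preprint.
- N. Golowich, A. Moitra (2024). Edit distance robust watermarks via indexing pseudorandom codes. NeurIPS.
- S. Huang, X. Li, S. Mao, Z. Zhou (2026). High-rate public-key pseudorandom codes for edit errors. arXiv:2605.19402.
- J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, T. Goldstein (2023). A watermark for large language models. ICML.
- P. Kothari, R. Mori, R. O'Donnell, D. Witmer (2017). Sum of squares lower bounds for refuting any CSP. STOC.
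- R. Kuditipudi, J. Thickstun, T. Hashimoto, P. Liang (2023). Robust distortion-free watermarks for language models. arXiv:2307.15593.
- S. Liu, A. Sakzad (2026). Concrete cryptanalysis of the permuted Reed–Solomon pseudorandom code for LLM watermarking. arXiv:2611.39688.
- S. Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- N. Mazor, A. Morgan, R. Pass (2026). Can we watermark low-entropy LLM outputs? arXiv:2604.12051.
- R. Mazumder, P. Niroula (2026). Discovering new problems for decoded quantum interferometry. arXiv:2610.06753.
- Z. Nie, A. Y. Wang (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory A* 134.
- F. Parvaresh, A. Vardy (2005). Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS.
- V. Sharan, S. Kakade, P. Liang, G. Valiant (2018). Prediction with a short memory. STOC.

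## Appendix A. Related Literature

**Pseudorandom Codes.** The closest work is Christ et al. (2025). From it we take the ideas of treating blocks of logarithmic length as symbols and of handling edits by algebraic list recovery, which build on the indexing method of Golowich and Moitra (2024). Their codes plausibly have subexponential security, which we do not claim. Our construction differs in stacking many independent copies of a very small code, which reduces security to a CSP of constant arity.

Some structured assumption appears necessary, since generic cryptographic primitives do not suffice in a black-box way (Garg et al., 2025; Döttling et al., 2025). Dyseryn et al. (2026) obtain public-key codes for substitutions from new McEliece-type assumptions. Francati et al. (2025) determine the threshold for substitutions, and Theorem 3.1(b) is a simple edit-distance analogue of their converse. Sharan et al. (2018) apply the conjecture of Feldman et al. to predicates given by linear codes, for a different purpose.

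**Embedding in Text.** Rule (2) is one round of the tournament sampling of Dathathri et al. (2024). Mazor et al. (2026) combine this rule with a binary hash that is reused within a block. Scoring a seed by an alignment with a penalty for edits follows Kuditipudi et al. (2023).

**Interpolation and Algebraic Attacks.** Finding a curve by multivariate interpolation goes back to Coppersmith and Sudan (2003) and Parvaresh and Vardy (2005). Lemma 2.2 adapts the multiplicity argument of Dvir et al. (2013). Nie and Wang (2015) bound the size of polynomial closures without multiplicities. Covering by random translates is a standard device in Kakeya problems (Ellenberg et al., 2010).

Testing a held-out point against polynomials that vanish around the other points also underlies the McEliece distinguisher of Ghoshal et al. (2026), for which we rely on the account of Mazumder and Niroula (2026). Our setting also needs a size bound for arbitrary noisy lists, and the iteration in Algorithm 2 to handle lists of nearly full size. Mao (2026) refutes the polynomial-time low-degree conjecture with a rank test on graphs. Liu and Sakzad (2026) give a concrete attack on permuted Reed–Solomon codes that is superpolynomial asymptotically.

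## Appendix B. Proofs in Section 2

### B.1 Proof of Lemma 2.2

The Hasse derivative $P^{(\mathbf j)}(z)$ is the coefficient of $Y^{\mathbf j}$ in $P(z+Y)$. We use two facts from Dvir et al. (2013, Section 2). First,

$$\mathrm{mult}(P^{(\mathbf j)},z)\ge\mathrm{mult}(P,z)-|\mathbf j|.\tag{3}$$

Second, every nonzero $P$ satisfies

$$\sum_{z\in\mathbb F^s}\mathrm{mult}(P,z)\le\deg P\cdot M^{s-1}.\tag{4}$$

*Proof of Part (a).* The polynomials of degree less than $As$ form a space $\mathcal P$ of dimension $D=\binom{As+s-1}{s}\le(6M)^s$. Each point of $S$ imposes $\binom{3s-1}{s}$ linear conditions. Compute a basis of $\mathcal I(S)$ by Gaussian elimination. Then test each $z\in\mathbb F^s$ against each basis element. ∎

*Proof of Part (b).* The codimension of $\mathcal I(S)$ in $\mathcal P$ is at most

$$|S|\binom{3s-1}{s}=|S|\,D\prod_{j=0}^{s-1}\frac{2s+j}{As+j}\le|S|\,D\,(3/A)^s.$$

Let $\zeta=|\mathrm{cl}(S)|/M^s$, which we may assume is positive. Put $\nu=\lfloor s\ln M/\zeta\rfloor+1$. The expected number of points missed by $\nu$ independent uniform translates of $\mathrm{cl}(S)$ is $M^s(1-\zeta)^\nu<1$. So some translates $\mathrm{cl}(S)+x_1,\dots,\mathrm{cl}(S)+x_\nu$ cover $\mathbb F^s$.

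Let $\mathcal I_l=\{P(Y-x_l):P\in\mathcal I(S)\}$. This subspace of $\mathcal P$ has the same codimension as $\mathcal I(S)$, and its members have multiplicity at least $s$ on $\mathrm{cl}(S)+x_l$. A member of $\bigcap_l\mathcal I_l$ therefore has multiplicity at least $s$ everywhere. Its degree is less than $As\le Ms$, so it is zero by (4).

The codimensions must then add up to at least $D$, which gives $\nu|S|(3/A)^s\ge1$. Since $\nu\le(1+s\ln M)/\zeta$, the claim follows. ∎

*Proof of Parts (c) and (d).* Part (c) is Part (d) for the projective line. Take $P\in\mathcal I(S)$ and $|\mathbf j|<s$, and let $R=P^{(\mathbf j)}(f_1,\dots,f_s)$. The only possible pole of $R$ is at $O$, and its order is less than $Ask$.

Suppose $f(i)\in S$. By (3), $P^{(\mathbf j)}$ has multiplicity at least $s$ at $f(i)$. So $R$ is a linear combination of products of at least $s$ factors of the form $f_l-f_l(i)$, and it vanishes to order at least $s$ at $i$.

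Thus $R$ has at least $Ask$ zeros counted with multiplicity, which forces $R=0$. This holds for all such $P$ and $\mathbf j$, so every $f(i)$ lies in $\mathrm{cl}(S)$. ∎

### B.2 Proof of Proposition 2.3

The running time follows from Lemma 2.2(a), since $k\le M\le M^s\le2^B$.

*Proof of Part (a).* Set $f_j=0$ in the noisy layers, and let $f=(f_1,\dots,f_s)$. The codeword is clean, so $f(i)-c_i\in E$ for all $i$. Hence $u_i\in\Lambda$ implies $f(i)\in S_i^0$.

List the indices with $u_i\in\Lambda$ as $i_1<i_2<\cdots$. We claim that $f(i_l)\in S_{i_l}^j$ whenever $l>jAk$. This holds for $j=0$. Suppose it holds for $j-1$, and let $l>jAk$. The $Ak$ indices $i_{l'}$ with $(j-1)Ak<l'\le jAk$ precede $i_l$, and each satisfies $f(i_{l'})\in S_{i_{l'}}^{j-1}$. Lemma 2.2(c) then gives $f(i_l)\in S_{i_l}^j$.

The list has at least $\gamma M>Ak^2$ indices, so some $S_i^k$ is nonempty. ∎

*Proof of Part (b).* By (1), we have $(1-\gamma/2)B\le ms\le B$ and $s\ge32/\gamma$. Therefore $|\Lambda|/M^s\le2^{-\gamma B/2}\le M^{-\gamma s/2}$. Since $|E|\le2^sM^{\gamma s/8}$,

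$$\rho:=|\Lambda||E|/M^s\le2^sM^{-3\gamma s/8}.$$

The factor in Lemma 2.2(b) satisfies

$$K:=(1+s\ln M)(3M/A)^s\le sM\,3^sM^{\gamma s/8}.$$

Let $W_j=\sum_i\mathbb E|S_i^j|$. The closure in the definition of $S_i^j$ depends only on the tables $\Phi_{i'}$ with $i'<i$. By Lemma 2.2(b), its expected size is at most $KW_{j-1}$. For each fixed $(a,z)\in\Lambda$ and $e\in E$, the point $z-\Phi_i(a)+e$ is uniform and independent of that closure. Hence $\mathbb E|S_i^j|\le\rho KW_{j-1}$, and so $W_j\le M\rho K\,W_{j-1}$.

Using $12\le M^{\gamma/16}$ and $2\le\gamma s/16$, we get

$$M\rho K\le M^2\,12^s\,M^{-\gamma s/4}\le M^{-\gamma s/8}.$$

Finally, $W_0\le M^{2s}$ and $k\ge32/\gamma$. The acceptance probability is therefore at most

$$W_k\le M^{2s-\gamma sk/8}\le M^{-\gamma sk/16}\le2^{-\gamma kB/32}.\qquad∎$$

### B.3 Proof of Proposition 2.4

Let $w=mM$ and $\eta=\gamma/16$. Let $Q$ be the law of the binary expansion of $(f(i))_{i\in\mathbb F}$, for a uniform polynomial $f$ of degree at most $k$. Any $k$ values of $f$ are jointly uniform, so $Q$ is $k$-wise uniform. None of $w$, $\eta$ and $Q$ depends on $T$.

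Suppose a distinguisher as in the statement exists for infinitely many $T$. We derive a contradiction with Assumption 2.1.

*Step 1: reduction to one layer.* A *one-layer sample* is $(a_i,\Psi_i(a_i)+c_i)_{i\in\mathbb F}$. Here the $a_i$ are uniform, $c\in\mathbb F^M$ is distributed as one layer of Algorithm 1, and the $\Psi_i:\{0,1\}^b\to\mathbb F$ are uniform tables shared by all samples.

Consider the hybrids in which the first $j$ layers of all $Z$ codewords are real and the rest are uniform. Two consecutive hybrids are distinguished with advantage at least $1/(sZ)$. Different layers have independent tables and independent noise. So all layers except the one in question can be simulated from the $a_i$. This gives a circuit of size $\mathrm{poly}(T)$ that distinguishes a *batch* of $Z$ one-layer samples from uniform with advantage at least $1/(sZ)$.

*Step 2: batches from clauses.* Let $n_0=2^{\lfloor b/m\rfloor}$ and $n=wn_0$. Since $b\ge\gamma B/4$, we have $n\ge2^{b/m}\ge T^{\gamma/(4m)}$. Split $[n]$ into $w$ groups of size $n_0$. Index both the groups and the positions of a clause by $\mathbb F\times[m]$.

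Keep a clause if the variable in each position belongs to the corresponding group. This happens with probability at least the constant $w^{-w}$. The variables of a kept clause are independent and uniform in their groups.

For each $i\in\mathbb F$, form $a_i$ by concatenating the within-group names of the variables in positions $(i,1),\dots,(i,m)$, and pad it to $b$ bits with fresh random bits. Read the $m$ bits of the clause in these positions as an element of $\mathbb F$. Under the planted distribution this element is $\sigma_i(a_i)+c_i$, where $\sigma_i$ is a function determined by $\sigma$ and $c$ is distributed as one layer.

Add $R_i(a_i)$ to this element, where the $R_i$ are uniform tables drawn afresh for each batch. The tables $\Psi_i=\sigma_i+R_i$ are then uniform and independent across batches, whatever $\sigma$ is. So planted clauses give independent real batches, and null clauses give independent uniform batches.

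*Step 3: amplification.* Run the circuit of Step 1 on $O(s^2Z^2)$ batches. Compare its acceptance frequency with a hard-wired approximation to the midpoint of its two acceptance probabilities. By Hoeffding's inequality, the answer is correct with probability at least $0.9$ in both cases.

With probability at least $0.9$, enough clauses are kept among the first $O(w^ws^2Z^3)$. For large $T$, this number is at most $T^{\gamma k/(8m)}\le n^{k/2}$. The whole circuit has size $\mathrm{poly}(T)=\mathrm{poly}(n)$, and it succeeds with probability at least $0.8$ for infinitely many $n$. This contradicts Assumption 2.1. ∎

### B.4 Proof of Theorem 2.6

For each large $m$, choose $T_m$ such that, for all $T\ge T_m$, the parameters are admissible, $2^m\le\log T$, and the conclusion of Proposition 2.4 holds. Take the $T_m$ strictly increasing. Let $m(T)$ be any sequence tending to infinity with $T_{m(T)}\le T$ for large $T$. Then $Z=T^{\omega(1)}$, and the running time is $2^{O(B)}\mathrm{poly}(T)=\mathrm{poly}(T)$.

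*Proof of Part (a).* A polynomial-size adversary, together with the LM and the sampler, is a polynomial-size circuit that reads polynomially many codewords for each frame. Replace these codewords by uniform seeds, one frame at a time. The other frames have independent keys and can be simulated. By Proposition 2.4, for large $T$ each of the at most $T$ replacements changes the acceptance probability by at most $1/Z$. After the last one, every block has a fresh uniform seed, so every response is a fresh sample from the LM. This proves undetectability.

For soundness, $\gamma\le1/C$ gives $|\Lambda(y')|\le2^B/T\le2^{(1-\gamma)B}$. By Proposition 2.3(b) and a union bound over frames, the type I error is at most $T^{1-\gamma k/32}$. This is negligible because $k\to\infty$. ∎

*Proof of Part (b).* One response reads each table at a single uniform address. The entries read are independent and uniform, and they are independent of the addresses and of the $c_i$. ∎

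*Proof of Part (c).* The codewords of different frames fail to be clean independently. By Hoeffding's inequality, each fails with probability at most $p=e^{-\gamma^2s/128}$.

A long interval $I$ contains at most $F=|I|/(M\ell)$ frames, and $F\ge(\log T)/C$. The probability that more than $\gamma F$ of them are not clean is at most $(2p^\gamma)^F$. This is negligible because $s\to\infty$. It remains negligible after a union bound over the at most $T^2$ intervals.

Outside this event, fix $I$ and $y'$ as in the statement. At most $\gamma|I|/\ell$ blocks belong to frames inside $I$ that are not clean. For large $T$, at most $2M\le\gamma|I|/\ell$ blocks of $I$ belong to incomplete frames or frames not contained in $I$. So at least $\gamma|I|/\ell=\gamma MF$ blocks with seeds in $\Lambda(y')$ lie in clean frames inside $I$. One of these frames contains at least $\gamma M$ of them, and Proposition 2.3(a) applies. ∎

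## Appendix C. Proofs in Section 3

Throughout, $T$ is sufficiently large. We use three elementary facts.

1. A text of length at most $2T$ has at most $9T^2$ substrings.
2. Suppose a substring of $y'$ is within distance $\varepsilon|I|$ of $y_I$. Cut an optimal alignment at the block boundaries. This assigns to each block $j$ inside $I$ a substring of $y'$ at some distance $e_j$ from it, with $\sum_je_j\le\varepsilon|I|$.
3. The number of strings in $\{0,1\}^\ell$ within distance $e$ of a fixed binary string is at most

$$\sum_{j\le e}\binom{\ell+e}{j}4^j.\tag{5}$$

To see (5), describe such a string by a left-to-right edit script, padded with copy steps to length $\ell+e$. At most $e$ steps are not copies. Each of those is a deletion, a flip, or an insertion of 0 or 1.

### C.1 Proof of Theorem 3.1

*Proof of Part (a).* Let $\delta=(\varepsilon^*_{\mathcal V}-\varepsilon)/2$, $\ell=\lceil2\delta^{-2}\ln T\rceil$ and $B=\lceil\ell\log|\mathcal V|\rceil$. The sampler reads the seed as an integer $u$ and draws $\xi$ uniformly from $[0,1)$. It outputs the string in $\mathcal V^\ell$ of rank $\lfloor(u+\xi)|\mathcal V|^\ell/2^B\rfloor$. A uniform seed gives a uniform string. Each string can arise from at most $3\cdot2^B/|\mathcal V|^\ell$ seeds.

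Let $\Lambda(y')$ consist of the seeds that can produce a string within distance $(\varepsilon+\delta)\ell$ of some substring of $y'$. It is computable in polynomial time by enumeration.

For every $z$, we have $\mathbb E\,\mathrm{ed}(X_\ell,z)\ge(\varepsilon+2\delta)\ell$. Changing one symbol of $X_\ell$ changes the distance by at most 1. McDiarmid's inequality gives

$$\mathbb P\big(\mathrm{ed}(X_\ell,z)\le(\varepsilon+\delta)\ell\big)\le e^{-2\delta^2\ell}\le T^{-4}.$$

So $|\Lambda(y')|/2^B\le27T^{-2}\le1/T$, and we have a block scheme.

Now let $I$ be long, and let $y'$ have a substring within distance $\varepsilon|I|$ of $y_I$. At most $\frac{\varepsilon}{\varepsilon+\delta}|I|/\ell$ blocks have $e_j>(\varepsilon+\delta)\ell$. Since $\varepsilon+\delta\le1$, at least $\delta|I|/\ell-2\ge\delta|I|/(2\ell)$ blocks inside $I$ have their seeds in $\Lambda(y')$. Apply Theorem 2.6 with $\gamma=\min(\delta/6,1/C)$. ∎

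*Proof of Part (b).* Choose $\ell_0$ and a minimizing string $z_0$ with $\mathbb E\,\mathrm{ed}(X_{\ell_0},z_0)<\varepsilon\ell_0$. The minimum is at most $\ell_0$, so $|z_0|\le2\ell_0$. Let $z$ consist of $\lfloor T/\ell_0\rfloor$ copies of $z_0$. By the law of large numbers, $\mathrm{ed}(X_T,z)\le\varepsilon T$ with probability $1-o(1)$.

This event can be tested in polynomial time. By undetectability, a watermarked response also satisfies it with probability $1-o(1)$. Whenever it holds and $[T]$ is $\varepsilon$-protected, the detector accepts the fixed string $z$. By soundness, that has negligible probability. ∎

*Proof of Part (c).* The sequence $\min_z\mathbb E\,\mathrm{ed}(X_\ell,z)$ is subadditive, so the infimum defining $\varepsilon^*_{\mathcal V}$ is a limit. Let $h_2$ be the binary entropy function. For $e=\lfloor0.15\ell\rfloor$, the bound (5) is at most

$$2^{(1.15\,h_2(3/23)+0.3)\ell}\le2^{0.95\ell}.$$

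Hence $\mathbb P(\mathrm{ed}(X_\ell,z)\le0.15\ell)\le2^{-0.05\ell}$ for every $z$, and the limit is at least $0.15$. ∎

### C.2 Proof of Theorem 3.2

Set

$$\tau=\frac{\theta}{32},\qquad\kappa=\frac{\ln(8/\tau^2)}{4\tau},\qquad\ell=\lceil4\tau^{-2}\ln T\rceil,\qquad B=\lceil\log T\rceil+\ell.$$

Then $\varepsilon=\tau/\kappa$ and $\kappa\ge1$.

*Step 1: the sampler.* Rule (2) defines a distribution because $G_t(2-G_t)+(1-G_t)^2=1$. Fix $g$ and the past, and let $\pi$ be the mass of the hash class containing $x$. Averaging over $r_t$, the token $x$ is sampled with probability

$$\tfrac12(2-\pi)\,\boldsymbol p_t(x)+\tfrac12\pi\,\boldsymbol p_t(x)=\boldsymbol p_t(x).$$

So the sampler is marginally distortion-free, even conditionally on $g$.

*Step 2: the list map.* Apply $h_g$ to strings token by token, and let $\mathrm{agr}$ count the positions where two strings agree. Put $(g,r)$ in $\Lambda(y')$ if some $x\in\{0,1\}^\ell$ and some substring $z$ of $y'$ satisfy

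$$\mathrm{agr}(x,r)-\ell/2\ \ge\ \tau\ell+\kappa\,\mathrm{ed}(x,h_g(z)).\tag{6}$$

The list is computable in polynomial time by enumeration.

To bound its size, fix $g$, $z$ and the value $e$ of the edit distance in (6). Necessarily $e\le\ell$. With $\mu=\tau^2/8$, the bound (5) shows that the number of possible $x$ is at most

$$\mu^{-e}(1+4\mu)^{2\ell}\le\exp(\tau^2\ell+4\tau\kappa e).$$

For each such $x$, Hoeffding's inequality bounds the fraction of $r$ satisfying (6) by

$$\exp\big(-2(\tau\ell+\kappa e)^2/\ell\big)\le\exp(-2\tau^2\ell-4\tau\kappa e).$$

Summing over $x$, $e$ and $z$ gives $|\Lambda(y')|/2^B\le9T^2(\ell+1)e^{-\tau^2\ell}\le1/T$. So we have a block scheme. Apply Theorem 2.6 with $\gamma=\min(\tau,1/C)$. Part (a) gives undetectability and soundness.

*Step 3: the excess of green tokens.* By Theorem 2.6(b), the seeds of the response are independent and uniform. Fix a long interval $I$, and let $I'$ be the union of the blocks inside it.

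By Step 1, the response $y$ is independent of the hash vectors $g$ of all the blocks. Two distinct tokens have different hashes with probability $1/2$. Also, $2\,\mathrm{DG}_t$ is the probability that two independent draws from $\boldsymbol p_t$ have different hashes. Therefore $\mathbb E[\mathrm{DG}_t\mid y]=H_t/4$.

Given $y$, the sums of $\mathrm{DG}_t$ over different blocks are independent and lie in $[0,\ell/4]$. By Hoeffding's inequality, except with probability $\exp(-32\tau^2|I|/\ell)$,

$$\sum_{t\in I'}\mathrm{DG}_t\ge\frac14\sum_{t\in I'}H_t-\tau|I|.\tag{7}$$

Next, condition on all the hash vectors and on the tokens and seed bits before step $t$. This determines $\mathrm{DG}_t$, and $G_t$ has conditional mean $1/2$. So $y_t$ is green with conditional probability $1/2+\mathrm{DG}_t$.

Let $\Delta_j$ be the number of green tokens in block $j$, minus $\ell/2$. By the Azuma–Hoeffding inequality, except with probability $\exp(-2\tau^2|I|)$,

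$$\sum_j\Delta_j\ge\sum_{t\in I'}\mathrm{DG}_t-\tau|I|,\tag{8}$$

where $j$ ranges over the blocks inside $I$.

Both failure probabilities are $\exp(-\Omega(\log^2T))$. So (7) and (8) hold for all long intervals at once, except with negligible probability. If moreover $\sum_{t\in I}H_t\ge\theta|I|$, then

$$\sum_j\Delta_j\ge\tfrac14(32\tau|I|-2\ell)-2\tau|I|\ge4\tau|I|.$$

*Step 4: edits.* Let $y'$ be any text with a substring within distance $\varepsilon|I|$ of $y_I$. Since $\kappa\varepsilon=\tau$,

$$\sum_j(\Delta_j-\kappa e_j)\ge3\tau|I|.$$

The terms smaller than $\tau\ell$ contribute at most $\tau|I|$ in total, and every term is at most $\ell/2$. So at least $4\tau|I|/\ell$ blocks satisfy $\Delta_j-\kappa e_j\ge\tau\ell$.

Hashing does not increase edit distance. The seed of each such block therefore satisfies (6), with $x$ the hash of the original block. Since $4\tau\ge3\gamma$, Theorem 2.6(c) shows that $y'$ is accepted. ∎

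## Appendix D. Proofs in Section 4

### D.1 Proof of Theorem 4.1

*The codes.* Let $M=2^{64}$. Garcia and Stichtenoth (1995) give a tower of curves over $\mathbb F_M$ whose genus $g$ grows geometrically and whose number of rational points is $(\sqrt M-1+o(1))g$. On such a curve, fix a rational point $O$, and let $N$ be the number of other rational points. For large $g$, we have $2^{31}g\le N\le2^{32}g$.

Evaluate $L(3gO)$ at these $N$ points and expand each value into 64 bits. This gives a binary linear code of length $n=64N$. By the Riemann–Roch theorem, a divisor of degree $d\ge2g-1$ has a space of dimension $d+1-g$. Hence evaluation of $L(3gO)$ at any $g+1$ of the points is surjective. Any $g+1$ bits of a uniform codeword are thus uniform, and the dual distance is at least $g+2=\Omega(n)$.

*The test.* Take $s=\lceil128\log(2n)\rceil$ samples as the rows of a binary matrix. We use the closure operator with $A=2^{28}$.

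An ordered tuple $J$ of 64 distinct columns defines a point of $\mathbb F_M^s$, with one coordinate per row. Let $\Lambda_J$ be the set of points obtained from it by complementing any subset of the 64 columns and then flipping at most a $0.03$ fraction of the $64s$ entries. Since $h_2(0.03)<0.195$, this set is a translate of a fixed set of size at most $U=2^{64+12.48s}$.

The test accepts if, for some $J$,

$$\Lambda_J\cap\mathrm{cl}\Big(\bigcup_{J'\text{ disjoint from }J}\Lambda_{J'}\Big)\ne\emptyset.$$

By Lemma 2.2(a), it runs in time $n^{O(1)}M^{O(s)}=n^{O(1)}$.

*Uniform samples.* For fixed $J$, the point defined by $J$ is uniform and independent of the closure. By Lemma 2.2(b) and a union bound, the test accepts with probability at most

$$n^{64}U\cdot(1+s\ln M)(3/A)^s\cdot n^{64}U\ \le\ (2n)^{128}(1+s\ln M)\,2^{-1.4s}\ =\ o(1).$$

*Permuted code samples.* Let $f=(f_1,\dots,f_s)$ be the functions in $L(3gO)$ that underlie the samples. Each evaluation point $i$ has a tuple $J_i$ of columns holding its 64 bits, and these tuples are disjoint. A permutation of the binary alphabet either complements a whole column or leaves it unchanged. The noise flips each entry independently with probability $\eta/2\le0.025$. Therefore each $i$ satisfies $f(i)\in\Lambda_{J_i}$ with probability $1-o(1)$.

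By Markov's inequality, with probability $1-o(1)$ at least $N/2$ points satisfy this. Fix one of them, $i_0$. For large $N$, the number of the others is at least $3N/8\ge A\cdot3g$. Lemma 2.2(d), with $k=3g$, places $f(i_0)$ in the closure computed for $J_{i_0}$. It also lies in $\Lambda_{J_{i_0}}$, so the test accepts. ∎
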